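\documentclass[11pt,reqno,oneside]{amsart}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[a4paper,total={6in,9.1in}]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\zin}{z_{\mathrm{in}}}
\newcommand{\rms}[1]{\|#1\|_{\mathrm{rms}}}
\newcommand{\CG}{\overline{C_G}}
\DeclareMathOperator{\Var}{Var}

\title[Moving anchors without variance decay]{Stochastic Moving Anchor Algorithms without Variance Decay and a Matching Lower Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Anchoring accelerates extragradient methods for monotone equations. Alcala, Chow and Sunkula showed that a moving anchor keeps the $O(1/k^2)$ rate on the squared residual when the operator is sampled from Lipschitz components. They assume a growth condition with constant $\CG$, and also that the variance decays like $k^{-4}$ along the iterates. We drop the decay assumption and determine the best possible rate under the remaining ones, up to absolute constants and for every budget. If $\bar R^2$ is the mean squared Lipschitz constant of the components and $D$ is the initial distance to a solution, then the minimax squared residual after $K$ evaluations is of order $\min\{\CG,K\}\bar R^2D^2/K^2$. The oracle complexity therefore depends only on the square root of $\CG$, and not on the number of components. The rate is attained by an anchor that trails the iterates. Beyond a short initial range of budgets it needs no variance reduction, and an anytime version has rate $o(1/k^2)$ almost surely. The lower bound holds for bilinear games and for all randomized algorithms.
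\end{abstract}

\maketitle

\section{Introduction}

A smooth convex-concave problem
\begin{equation}\label{problem}
\min_{x\in\R^n}\max_{y\in\R^m} f(x,y)
\end{equation}
amounts to the equation $G(z)=0$ for the monotone operator $G=(\nabla_xf,-\nabla_yf)$. Yoon and Ryu \cite{YR} combined the extragradient method \cite{Kor} with a Halpern anchor \cite{Hal} and obtained the optimal $O(1/k^2)$ rate for $\|G(z^k)\|^2$. Alcala, Chow and Sunkula allowed the anchor to move \cite{ACS23}, and then treated the case where $G$ is an average of $N$ components $G_i$ that are sampled one at a time \cite{ACS}.

The main theorem of \cite{ACS} has two kinds of hypotheses. The first kind concerns the problem: the components are Lipschitz, and $\frac1N\sum_i\|G_i(z)\|^2\le\CG\|G(z)\|^2$. The second concerns the run: the variance at step $k$ must be $O(k^{-4})$. When the variance is comparable to $\|G\|^2$, the second hypothesis asks for more than the theorem delivers. Moreover, the constant in the rate grows like $N\CG$. This raises the question of what the hypotheses on the problem yield on their own.

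We answer this question up to absolute constants. Let $R$ be the Lipschitz constant of $G$, let $\Delta$ be the mean-square Lipschitz constant of the noise $G_i-G$, and let $D$ bound the initial distance to a solution. Put $\kappa=\CG-1$ and
\begin{equation}\label{Lambda}
\Lambda(b):=R+\min\{bR,\ \sqrt b\,\Delta\}.
\end{equation}
Our results are the following.
\begin{enumerate}
\item A moving anchor method with a budget of $K$ component evaluations achieves
\[
\E\|G(\hat z)\|^2\le C\,\frac{\Lambda(\min\{\kappa,K\})^2D^2}{K^2}
\]
with no assumption on variance decay (Theorem~\ref{thm:budget}). Here $C$ is an absolute constant. Suppressing the noise by batches would cost a factor $\kappa$, which corresponds to the term $\kappa R$. The gain lies in the term $\sqrt\kappa\,\Delta$. Once $K$ is of order $\kappa\log^4\kappa$, this gain is obtained without evaluating any drawn index at two points.
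\item An anytime version satisfies $\E\sup_{k\ge k_0}k^2\|G(\hat z^k)\|^2\le C\Lambda(\kappa)^2D^2$ with $k_0=O(1+\kappa)$. It also satisfies $\|G(\hat z^k)\|^2=o(1/k^2)$ almost surely and in mean (Theorem~\ref{thm:anytime}).
\item No randomized algorithm improves on (1) by more than an absolute constant, for any values of $R,\Delta,\kappa,D,K$ and any $N\ge\CG$ (Theorem~\ref{thm:lower}). This holds even if $f$ is bilinear and each component separately obeys the growth and Lipschitz bounds.
\end{enumerate}

\section{Literature Review}

\subsection{Stochastic Algorithms for Small Residuals}

Stochastic anchoring with a prescribed variance decay goes back to Lee and Kim \cite{LK21}. Under bounded variance $\sigma^2$, Chen and Luo \cite{CL} adapted the recursive regularization of Allen-Zhu \cite{AZ} to reach residual $\varepsilon$ in $\widetilde O(RD/\varepsilon+\sigma^2/\varepsilon^2)$ calls. Refinements appear in \cite{LK26,YL,JLZ}, and the last of these also treats state-dependent noise. Under the bound $\E\|G_i\|^2\le\sigma^2+\CG\|G\|^2$, Sohrabi et al.\ \cite{GOMA} prove a last-iterate rate $O(k^{-1/2})$ for the squared residual.

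For finite sums with mean-square Lipschitz constant $\bar R$, Cai, Alacaoglu and Diakonikolas \cite{CAD} obtained the complexity $\widetilde O(N+\sqrt N\bar RD/\varepsilon)$, and Zhou \cite{Zhou} removed the logarithms. Zhou's bound is the closest to ours. It does not use the growth condition. With that condition we replace it by $O(\sqrt{\CG}\,\bar RD/\varepsilon)$. In the setting of \cite{ACS} one has $\CG\le N$, and $N/\CG$ can be arbitrarily large. Little-$o$ rates are known for deterministic methods \cite{BCN}, and for variance-reduced methods under cocoercivity \cite{TD}.

We borrow three tools. Lemma~\ref{lem:step} follows the analysis of Alacaoglu and Malitsky \cite{AM}, whose randomly refreshed snapshot plays a role like that of our anchor. The geometric sequence of proximal problems is a form of the recursive regularization of \cite{AZ,CL}. The stored estimate in Phase II below is Zhou's device \cite{Zhou}. The new ingredient of the upper bound is Lemma~\ref{lem:lyap}.

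\subsection{Lower Bounds}

The deterministic bound $\Omega(R^2D^2/K^2)$ is due to Yoon and Ryu \cite{YR}, building on Nemirovsky \cite{Nem}. Finite-sum lower bounds for linear-span algorithms, without a growth condition, are given in \cite{HXZ,Zhou}. Branching constructions have been used for nonconvex-concave sums \cite{Wu}. Under a growth condition, Novoselov et al.\ \cite{NDDG} bound gap functions from below using a randomly masked chain. In our instance the chain carries no noise at all, and a second block prevents the algorithm from exploiting this. To pass from linear-span algorithms to general ones we use the Krylov simulation idea of \cite{Chewi}; see also \cite{DEM}. We prove the version that we need.

\section{Preliminaries}

\subsection{Notation}

We write $z=(x,y)\in\R^n\times\R^m$ and use Euclidean norms. An operator $H$ is monotone if $\langle H(z)-H(u),z-u\rangle\ge0$ for all $z,u$. The initial point is $\zin$. For a random vector or scalar $X$, let $\rms{X}=(\E\|X\|^2)^{1/2}$. Sampled indices are independent and uniform on $\{1,\dots,N\}$, and
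\[
\Var(z):=\frac1N\sum_{i=1}^N\|G_i(z)-G(z)\|^2 .
\]
The standard deviation of an unbiased estimator $\hat H(u)$ of $H(u)$ is $\rms{\hat H(u)-H(u)}$. The letter $C$ denotes absolute constants.

\subsection{The Known Rate for Stochastic EAG-V}\label{sec:known}

The method of \cite{ACS} takes anchored extragradient steps with anchor weight $1/(k+2)$ and step sizes $\alpha_k\downarrow\alpha_\infty$. It moves the anchor along a sampled component. Under the hypotheses described in the introduction, \cite[Theorem 4.9]{ACS} bounds the squared residual by
\[
\frac{4\big[(\alpha_0R^2+c_0)D^2+\mathrm{sum}(k-1)\big]}{\alpha_\infty(k+1)(k+2)},
\]
where $\mathrm{sum}(k-1)\ge0$ collects weighted variances. The parameters satisfy $c_0\ge1/\alpha_\infty$ and $\alpha_0<3/(4R(N\CG)^{1/2})$. The coefficient of $D^2/((k+1)(k+2))$ is therefore at least $7N\CG R^2$. By comparison, $\Lambda(\kappa)^2\le\CG^{\,2}R^2\le N\CG R^2$ for every $\Delta$.

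\subsection{Resolvents}

Let $H$ be monotone and $R$-Lipschitz, and let $\lambda>0$. The resolvent $J^H_\lambda=(I+\lambda H)^{-1}$ is defined everywhere, and both $J_\lambda^H$ and $I-J^H_\lambda$ are nonexpansive \cite[Chapter 23]{BC}. Set
\[
r^H_\lambda(w):=\|w-J^H_\lambda w\|/\lambda=\|H(J^H_\lambda w)\| .
\]
We omit the superscript when $H=G$.

\begin{lemma}
For all points $w,u$ and every constant vector $e$,
\begin{align}
r^H_\lambda(w)&\le\|H(u)\|+\|w-u\|/\lambda,\label{res1}\\
\|H(w)\|&\le(1+\lambda R)\,r^H_\lambda(w),\label{res2}\\
r^{H+e}_\lambda(w)&\le r^H_\lambda(w)+\|e\|.\label{res3}
\end{align}
\end{lemma}

\begin{proof}
Write $J=J^H_\lambda$. By monotonicity, $\|u-Ju\|^2=\lambda\langle H(Ju),u-Ju\rangle\le\lambda\langle H(u),u-Ju\rangle$, so $r^H_\lambda(u)\le\|H(u)\|$. Since $r^H_\lambda$ is $(1/\lambda)$-Lipschitz, \eqref{res1} follows. Inequality \eqref{res2} is the Lipschitz bound between $w$ and $Jw$. Finally, $J^{H+e}_\lambda w=J(w-\lambda e)$ gives \eqref{res3}.
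\end{proof}

\section{The Stochastic Trailing Anchor}

We work under three assumptions.
\begin{enumerate}
\item[(A1)] $G=\frac1N\sum_iG_i$ is monotone and $R$-Lipschitz with $R>0$. It has a zero $z^*$ with $\|\zin-z^*\|\le D$.
\item[(A2)] $\Var(z)\le\kappa\|G(z)\|^2$ for all $z$.
\item[(A3)] $\frac1N\sum_i\|(G_i-G)(z)-(G_i-G)(u)\|^2\le\Delta^2\|z-u\|^2$ for all $z,u$.
\end{enumerate}
These hold in the setting of \cite[Section 4]{ACS}, without its Condition 4.1 on variance decay. One takes $\kappa=\CG-1$ and $\Delta^2=\frac1N\sum_iR_i^2$, where $R_i$ is the Lipschitz constant of $G_i$.

Replacing a value $\kappa<1$ by $1$ changes the values of $\Lambda$ below by a factor of at most $2$. We therefore assume $\kappa\ge1$ in this section. Put $L:=\min\{\Delta,\sqrt\kappa R\}$, so that $\Lambda(\kappa)=R+\sqrt\kappa L$. Then
\begin{equation}\label{key}
\sqrt{\Var(z)}\le\sqrt\kappa\,\|G(u)\|+L\|z-u\|\qquad\text{for all }z,u.
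\end{equation}
For $L=\Delta$, this holds because (A3) makes $\sqrt{\Var}$ a $\Delta$-Lipschitz function. For $L=\sqrt\kappa R$, it follows from (A2) and the Lipschitz bound on $G$.

The \textbf{trailing anchor iteration} with center $w$ starts at $z^0=\bar z^0=w$ and sets
\begin{align}
z^{k+1/2}&=z^k+\beta(\bar z^k-z^k)-\alpha G_{i_k^1}(z^k),\label{it1}\\
z^{k+1}&=z^k+\beta(\bar z^k-z^k)-\alpha G_{i_k^2}(z^{k+1/2}),\label{it2}\\
\bar z^{k+1}&=\bar z^k+\beta(z^k-\bar z^k)+\delta(w-\bar z^k).\label{it3}
\end{align}
The first two lines have the form used in \cite{ACS}, while the anchor update is different. Let $\eta:=2^{-12}$, and let $B$ be the least power of two with $B\ge\kappa/\eta$. Thus $B<2^{13}\kappa$. Given $0<\beta\le1/2$, we take
\begin{equation}\label{alpha}
\alpha:=\big(4R+64L/\sqrt\beta\big)^{-1},\qquad\text{so that}\qquad \alpha R\le\tfrac14,\quad\alpha^2L^2\le\eta\beta,
\end{equation}
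and we write $\gamma:=\alpha/\beta$.

\begin{remark}
The analysis does not need $G(z^k)$ to be small during the run. The anchor keeps $z^k$ close to $J_\gamma\bar z^k$, where $G$ is small, and by \eqref{key} this is enough to control the variance. For $\beta=1/B$ we can then use a step size of order $1/(R+\sqrt\kappa L)$.
\end{remark}

We begin with a single step, stated for a general estimator and anchor weight.

\begin{lemma}[One Anchored Step]\label{lem:step}
Let $\alpha$ be as in \eqref{alpha} and let $0<\beta'\le1/2$. Let $H$ be monotone and $R$-Lipschitz, with an unbiased estimator $\hat H$ that is drawn afresh at each call. Fix $z,\bar z$ and put
\[
z'=z+\beta'(\bar z-z)-\alpha\hat H(z),\qquad z^+=z+\beta'(\bar z-z)-\alpha\hat H(z').
\]
Suppose that $\hat H(u)$ has standard deviation at most $\tau+L\|u-z\|$ for all $u$. Then for every point $a$, with $p=J^H_{\alpha/\beta'}a$,
\[
\E\|z^+-p\|^2\le(1-\beta')\|z-p\|^2+\beta'\|\bar z-a\|^2+4\alpha^2\tau^2 .
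\]
\end{lemma}

\begin{proof}
Let $P,P',P^+$ denote $z-p$, $z'-p$, $z^+-p$. Put $W=\bar z-a$ and $Q=(1-\beta')P+\beta'W$. Since $\beta'(a-p)=\alpha H(p)$, we have $Q-P^+=\alpha(\hat H(z')-H(p))$. Expanding the squares gives
\[
\|P^+\|^2=\big(\|Q\|^2-\|Q-P'\|^2\big)+\|z^+-z'\|^2-2\langle Q-P^+,P'\rangle .
\]
The inner product has expectation $\alpha\E\langle H(z')-H(p),z'-p\rangle\ge0$. The bracket is affine in $Q$, so it equals
\[
(1-\beta')\big(\|P\|^2-\|z-z'\|^2\big)+\beta'\big(\|W\|^2-\|W-P'\|^2\big).
\]
Finally, the second draw is conditionally unbiased, so
\begin{align*}
\E\|z^+-z'\|^2&=\alpha^2\E\|\hat H(z')-H(z')\|^2+\alpha^2\E\|H(z')-\hat H(z)\|^2\\
&\le4\alpha^2\tau^2+2\alpha^2(L^2+R^2)\,\E\|z-z'\|^2 .
\end{align*}
The claim follows because $2\alpha^2(L^2+R^2)\le\frac12\le1-\beta'$.
\end{proof}

\begin{lemma}[Lyapunov Functional, Trailing Anchor]\label{lem:lyap}
Run \eqref{it1}--\eqref{it3} with $\beta=1/B$ and $0<\delta\le\beta$. Put
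\[
\lambda=\gamma+\alpha/\delta,\qquad p=J_\lambda w,\qquad g=\|G(p)\|=r_\lambda(w),\qquad a=p+\gamma G(p).
\]
Let $u^k=J_\gamma\bar z^k$ and $\tau_k=\sqrt\kappa\|G(u^k)\|+L\|z^k-u^k\|$, and define
\[
V_k:=\|z^k-p\|^2+\|\bar z^k-a\|^2+\tfrac1{10}\|z^k-u^k\|^2 .
\]
Then $V_0\le3\lambda^2g^2$, and
\begin{equation}\label{descent}
\E[V_{k+1}\mid z^k,\bar z^k]+4\alpha^2\tau_k^2\le\Big(1-\frac\delta{15}\Big)V_k+26\kappa\delta^2\lambda^2g^2 .
\end{equation}
\end{lemma}

\begin{proof}
We have $p=J_\gamma a$ and $w-a=(\alpha/\delta)G(p)$. Hence $\|w-a\|\le\|w-p\|=\lambda g$. Since $I-J_\gamma$ is nonexpansive, $\|w-J_\gamma w\|\le\|w-a\|+\|a-p\|=\lambda g$. This proves the bound on $V_0$.

Write $\E_k$ for the conditional expectation in \eqref{descent}, and put
\[
P=z^k-p,\quad W=\bar z^k-a,\quad Y=z^k-u^k,\quad\Gamma=\beta\|P-W\|^2+\delta\|W\|^2 .
\]
By \eqref{key}, Lemma~\ref{lem:step} applies to step $k$ with $\tau=\tau_k$.

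We first treat the two distances to the equilibrium $(p,a)$. Because $\beta(p-a)+\delta(w-a)=0$, the update \eqref{it3} reads $\bar z^{k+1}-a=(1-\beta-\delta)W+\beta P$. This is a convex combination of $W$, $P$ and $0$ in which $W$ has weight at least $\frac34$. Therefore
\[
\|\bar z^{k+1}-a\|^2\le(1-\beta-\delta)\|W\|^2+\beta\|P\|^2-\tfrac34\beta\|P-W\|^2 .
\]
Adding the inequality of Lemma~\ref{lem:step} for the point $a$ gives
\begin{equation}\label{part1}
\E_k\|z^{k+1}-p\|^2+\|\bar z^{k+1}-a\|^2\le\|P\|^2+\|W\|^2-\tfrac34\Gamma+4\alpha^2\tau_k^2 .
\end{equation}

Next we treat the third term of $V_k$. Lemma~\ref{lem:step}, with $\bar z^k$ in the role of $a$, gives $\E_k\|z^{k+1}-u^k\|^2\le(1-\beta)\|Y\|^2+4\alpha^2\tau_k^2$. Also
\[
\|u^{k+1}-u^k\|^2\le\|\bar z^{k+1}-\bar z^k\|^2=\|\beta(P-W)-\delta W\|^2\le2\beta\Gamma .
\]
Young's inequality with weights $1+\beta/2$ and $1+2/\beta$ now yields
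\begin{equation}\label{part2}
\E_k\|z^{k+1}-u^{k+1}\|^2\le(1-\beta/2)\|Y\|^2+5\Gamma+5\alpha^2\tau_k^2 .
\end{equation}
From \eqref{part1} and \eqref{part2},
\begin{equation}\label{part3}
\E_kV_{k+1}+4\alpha^2\tau_k^2\le V_k-\tfrac14\Gamma-\tfrac{\beta}{20}\|Y\|^2+\tfrac{17}2\alpha^2\tau_k^2 .
\end{equation}

It remains to absorb the noise. We have $\gamma G(u^k)=\bar z^k-u^k=W-P+Y+\gamma G(p)$. Using $\kappa\beta\le\eta$ and $\alpha^2L^2\le\eta\beta$, we obtain
\[
\alpha\tau_k\le\sqrt{\eta\beta}\,\|P-W\|+2\sqrt{\eta\beta}\,\|Y\|+\sqrt\kappa\,\alpha g .
\]
Thus $\alpha^2\tau_k^2\le3\eta\Gamma+12\eta\beta\|Y\|^2+3\kappa\alpha^2g^2$. Since $25.5\,\eta\le\frac1{20}$ and $102\,\eta\le\frac1{40}$, the right side of \eqref{part3} is at most
\[
V_k-\tfrac15\Gamma-\tfrac\beta{40}\|Y\|^2+26\kappa\alpha^2g^2 .
\]
Finally, $\delta(\|P\|^2+\|W\|^2)\le2\delta\|P-W\|^2+3\delta\|W\|^2\le3\Gamma$ and $\alpha\le\delta\lambda$. This proves \eqref{descent}.
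\end{proof}

The iteration therefore approximates $J_\lambda w$ whenever $\lambda\ge2\gamma$. For smaller $\lambda$ we freeze the anchor.

\begin{lemma}[Frozen Anchor]\label{lem:frozen}
Let $\beta\le\beta'\le1/2$. Iterate the step of Lemma~\ref{lem:step} from $z^0=w$, with $\bar z=w$ throughout. Let $p=J^H_{\alpha/\beta'}w$, and suppose that $\hat H(u)$ has standard deviation at most $\tau+L\|u-p\|$ for all $u$. Then
\[
\E\|z^T-p\|^2\le e^{-\beta'T/2}\|w-p\|^2+16\alpha^2\tau^2/\beta' .
\]
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:step} with $a=w$ and with $\tau+L\|z^k-p\|$ in place of $\tau$. Since $8\alpha^2L^2\le\beta'/2$, we get $\E\|z^{k+1}-p\|^2\le(1-\beta'/2)\E\|z^k-p\|^2+8\alpha^2\tau^2$. Now iterate this inequality.
\end{proof}

We assemble these runs into stages in which $\lambda$ decreases geometrically.

\begin{definition}
Let $M\ge2$ be a power of two, let $\beta=1/\min\{B,M\}$, and let $\alpha$ be given by \eqref{alpha}. The procedure $\mathcal A_M(w)$ starts at $w$, performs the following phases, and returns the point reached.

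\emph{Phase I, performed only if $M\ge B$.} Let $w_0=w$ and $s_*=\log_2(M/B)$. For $s=0,\dots,s_*$, run $30(s+2)/\delta_s$ steps of \eqref{it1}--\eqref{it3} with center $w_s$ and $\delta=\delta_s:=2^s/M$. Call the last iterate $w_{s+1}$.

\emph{Phase II, performed only if $L=\Delta$.} Let $w'_0$ be the current point, let $q=\log_2(1/\beta)$, and let $\beta_j=2^j\beta$. Let $v_0$ be the average of $1/\beta$ samples $G_i(w_0')$. For $j=0,\dots,q-1$, run $2(j+2)/\beta_j$ frozen anchor steps from $w'_j$, with weight $\beta_j$ and estimator
\[
\hat H(u)=v_j+G_i(u)-G_i(w'_j).
\]
Call the last iterate $w'_{j+1}$. Then form $v_{j+1}$ by adding to $v_j$ the average of $1/\beta_j$ samples $G_i(w'_{j+1})-G_i(w'_j)$.

If $M\ge B\log_2^4B$, there is also a \emph{single-use variant}. It stores no $v_j$, and in stage $j$ of Phase II it takes $\hat H(u)$ to be the average of $2^jq^2$ samples $G_i(u)$. Every drawn index is then evaluated at one point only.
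\end{definition}

\begin{lemma}[Residual of the Staged Procedure]\label{lem:stages}
Either variant of $\mathcal A_M(w)$ uses at most $413M$ evaluations. Its output $\hat z$ satisfies
\[
\rms{G(\hat z)}\le
\begin{cases}
126\,r_{\alpha(B+M)}(w)&\text{if }M\ge B,\\
6\|w-z^*\|/(\alpha M)&\text{if }M<B.
\end{cases}
\]
\end{lemma}

\begin{proof}
We have $\sum_{s\ge0}(s+2)2^{-s}=6$. So Phase I costs at most $360M$, and Phase II costs at most $(1+48+4)/\beta\le53M$. In the single-use variant $q=\log_2B\ge12$, and Phase II costs $4Bq^2\sum_{j<q}(j+2)\le3Bq^4\le3M$.

\emph{Phase I.} Let $\lambda_s=\gamma+\alpha/\delta_s$ for $s\le s_*$, and let $\lambda_{s_*+1}=\gamma$. Then $\lambda_{s+1}\ge\lambda_s/2$. Put $p_s=J_{\lambda_s}w_s$ and $g_s=r_{\lambda_s}(w_s)$. Iterating \eqref{descent} gives
\[
\E\big[\|w_{s+1}-p_s\|^2\mid w_s\big]\le\big(3e^{-2(s+2)}+390\kappa\delta_s\big)\lambda_s^2g_s^2 .
\]
Here $390\kappa\delta_s\le390\eta2^{s-s_*}\le2^{s-s_*}/9$. Hence $\rms{w_{s+1}-p_s}\le\theta_s\lambda_s\rms{g_s}$, where
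\[
\theta_s=\sqrt3\,e^{-s-2}+\tfrac132^{(s-s_*)/2}.
\]
By \eqref{res1} with $u=p_s$, we have $\rms{g_{s+1}}\le(1+2\theta_s)\rms{g_s}$. Since $\sum_s\theta_s\le1.51$ and $e^{3.02}<21$,
\begin{equation}\label{phase1}
\rms{r_\gamma(w_{s_*+1})}\le21\,r_{\alpha(B+M)}(w).
\end{equation}

\emph{Phase II.} Condition on $w'_0$. Put
\[
e_j=v_j-G(w'_j),\quad H_j=G+e_j,\quad\gamma_j=\alpha/\beta_j,\quad p'_j=J^{H_j}_{\gamma_j}w'_j,\quad h_j=r^{H_j}_{\gamma_j}(w'_j).
\]
Given the past, the estimator of stage $j$ is unbiased for $H_j$. By (A3), its standard deviation at $u$ is at most $L\|u-w'_j\|\le L\gamma_jh_j+L\|u-p'_j\|$. Lemma~\ref{lem:frozen} and \eqref{alpha} give
\[
\rms{w'_{j+1}-p'_j}\le\theta'_j\gamma_j\rms{h_j},\qquad\theta'_j=e^{-j-2}+2^{-4-j/2}\le1 .
\]
Consequently $\rms{w'_{j+1}-w'_j}\le2\gamma_j\rms{h_j}$. Applying (A3) again,
\[
\rms{e_{j+1}-e_j}\le2\sqrt{\beta_j}\,L\gamma_j\rms{h_j}\le2^{-5-j/2}\rms{h_j}.
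\]
Now \eqref{res1}, for $H_{j+1}$ and $u=p'_j$, gives $\rms{h_{j+1}}\le(1+2\theta'_j+2^{-5-j/2})\rms{h_j}$. We have $\sum_j(2\theta'_j+2^{-5-j/2})<1$. Hence $\rms{h_j}\le3\rms{h_0}$ for all $j\le q$, and $\rms{e_q-e_0}\le\rms{h_0}$. Since $\gamma_q=\alpha$, \eqref{res2} gives $\|H_q(w'_q)\|\le\frac54h_q$. Together with \eqref{res3}, this yields
\begin{equation}\label{phase2}
\rms{G(w'_q)}\le5\rms{h_0}+\rms{e_0}\le5r_\gamma(w'_0)+6\sqrt{\beta\Var(w'_0)} .
\end{equation}

In the single-use variant we take $H_j=G$. By \eqref{key}, Lemma~\ref{lem:frozen} applies with $\tau=\sqrt\kappa h_j/(2^{j/2}q)$. Since $\kappa\beta\le\eta$, it gives $\theta'_j=e^{-j-2}+1/(16q)$. Again $\sum_{j<q}2\theta'_j<1$, so $\rms{G(w'_q)}\le4r_\gamma(w'_0)$.

If Phase II is skipped, then $L=\sqrt\kappa R$, and so $\gamma R\le1/(64\sqrt{\kappa\beta})\le\sqrt2$. By \eqref{res2}, the current point $w'_0$ satisfies $\|G(w'_0)\|\le3r_\gamma(w'_0)$.

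\emph{Conclusion.} Note that $\sqrt\beta L\gamma\le1/64$. If $M\ge B$, then \eqref{key} with $u=J_\gamma w'_0$ gives $\sqrt{\beta\Var(w'_0)}\le r_\gamma(w'_0)/32$. In all three cases the conditional bound is thus at most $6r_\gamma(w'_0)$, and \eqref{phase1} gives the first claim. If $M<B$, then $w'_0=w$ and $\gamma=\alpha M$. Taking $u=z^*$ in \eqref{res1} and \eqref{key} gives $r_\gamma(w)\le\|w-z^*\|/\gamma$ and $\sqrt{\beta\Var(w)}\le\|w-z^*\|/(64\gamma)$. This gives the second claim.
\end{proof}

For the pathwise rate we also need a way to move the center that never increases its expected squared distance to $z^*$.

\begin{lemma}[Moving the Center]\label{lem:center}
In the setting of Lemma~\ref{lem:lyap}, suppose that $T=1/(\eta\delta)$ is an integer, and put
\[
w^+:=\frac{z^T+\bar z^T+\delta\sum_{k<T}\bar z^k}{2+1/\eta}.
\]
Then $\E\|w^+-z^*\|^2\le\|w-z^*\|^2-\lambda^2r_\lambda(w)^2/110$.
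\end{lemma}

\begin{proof}
The update \eqref{it3} is a convex combination of $\bar z^k$, $z^k$ and $w$. Therefore
\[
\|\bar z^{k+1}-z^*\|^2\le(1-\beta-\delta)\|\bar z^k-z^*\|^2+\beta\|z^k-z^*\|^2+\delta\|w-z^*\|^2-\tfrac\delta2\|w-\bar z^k\|^2 .
\]
Since $\|w-a\|\ge\lambda g/2$, we have $\|w-\bar z^k\|^2\ge\frac12\|w-a\|^2-\|\bar z^k-a\|^2\ge\lambda^2g^2/8-V_k$. Add the inequality of Lemma~\ref{lem:step} for the point $z^*=J_\gamma z^*$, and sum over $k<T$. This gives
\begin{multline*}
\E\Big[\|z^T-z^*\|^2+\|\bar z^T-z^*\|^2+\delta\sum_{k<T}\|\bar z^k-z^*\|^2\Big]\\
\le(2+1/\eta)\|w-z^*\|^2-256\lambda^2g^2+\sum_{k<T}\E\big[\tfrac\delta2V_k+4\alpha^2\tau_k^2\big].
\end{multline*}
Summing \eqref{descent} and using $\kappa\delta\le\eta$ gives $\sum_{k<T}\E[\frac\delta{15}V_k+4\alpha^2\tau_k^2]\le29\lambda^2g^2$. So the last sum in the display is at most $217.5\lambda^2g^2$. Divide by $2+1/\eta=4098$ and use convexity of the squared norm. The claim follows since $38.5/4098\ge1/110$.
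\end{proof}

We can now prove the two convergence theorems.

\begin{theorem}[Convergence for a Fixed Budget]\label{thm:budget}
Assume \textup{(A1)--(A3)}. Let $K\ge1$ and $b=\min\{\kappa,K\}$. With at most $K$ evaluations, and without knowing $D$, one can compute a point $\hat z$ with
\[
\E\|G(\hat z)\|^2\le C\,\frac{\Lambda(b)^2D^2}{K^2}.
\]
If $K\ge C(1+\kappa)\log^4(2+\kappa)$, the single-use variant suffices.
\end{theorem}

\begin{proof}
Return $\zin$ if $K<1024$, or if $K\le\kappa$ and $\Delta\ge\sqrt KR$. In both cases $\|G(\zin)\|\le RD\le1024\Lambda(b)D/K$.

Otherwise $\sqrt b\,L\le\Lambda(b)$. Return $\mathcal A_M(\zin)$, where $M$ is the largest power of two with $M\le K/512$. Since $1/\beta\le2^{13}b$, we have $1/\alpha\le2^{13}\Lambda(b)$. Lemma~\ref{lem:stages} and \eqref{res1} with $u=z^*$ give $\rms{G(\hat z)}\le126D/(\alpha M)$, and $M>K/1024$. The last assertion follows from $B<2^{13}\kappa$.
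\end{proof}

The \textbf{anytime method} starts with $c_0=\zin$ and $M_0=B$, and proceeds in rounds $l=0,1,\dots$ with $M_l=2^lM_0$. Round $l$ computes $\hat z_l=\mathcal A_{M_l}(c_l)$. It then obtains $c_{l+1}$ as the point $w^+$ of Lemma~\ref{lem:center}, with $w=c_l$ and $\delta=1/M_l$. Let $k_l$ be the number of evaluations used by the end of round $l$. For $k_l\le k<k_{l+1}$, the method reports $\hat z^k:=\hat z_l$. In the single-use variant, $M_0$ is instead the least power of two that is at least $B\log_2^4B$.

\begin{theorem}[Anytime and Almost Sure Convergence]\label{thm:anytime}
Assume \textup{(A1)--(A3)}. Then
\[
\E\Big[\sup_{k\ge k_0}k^2\|G(\hat z^k)\|^2\Big]\le C\Lambda(\kappa)^2D^2,
\]
and $k^2\|G(\hat z^k)\|^2\to0$ almost surely and in mean. Here $k_0\le C(1+\kappa)$. For the single-use variant, $k_0\le C(1+\kappa)\log^4(2+\kappa)$.
\end{theorem}

\begin{proof}
All rounds use $\beta=1/B$ and the same $\alpha$, with $1/\alpha\le2^{13}\Lambda(\kappa)$. Round $l$ costs at most $(413+8192)M_l\le2^{14}M_l$. This gives the bounds on $k_0$, and also $k_{l+1}\le2^{16}M_l$.

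Let $\lambda^{(l)}=\alpha(B+M_l)$. Telescoping Lemma~\ref{lem:center} gives
\[
\sum_l\E\big[(\lambda^{(l)})^2r_{\lambda^{(l)}}(c_l)^2\big]\le110D^2 .
\]
Put $X_l=k_{l+1}^2\|G(\hat z_l)\|^2$. Since $k_{l+1}\le2^{16}\lambda^{(l)}/\alpha$, Lemma~\ref{lem:stages} yields $\sum_l\E X_l\le CD^2/\alpha^2$. This bounds $\E\sup_lX_l$, and shows that $X_l\to0$ almost surely and in mean. Finally, $k^2\|G(\hat z^k)\|^2\le X_l$ for $k_l\le k<k_{l+1}$.
\end{proof}

\section{A Matching Lower Bound}

In this section $\kappa\ge0$ is arbitrary and $\zin=0$. An \emph{algorithm with budget $K$} makes $K$ queries $(i,z)$, receives $G_i(z)$ for each, and outputs a point $\hat z$. The queries and the output may be any measurable functions of a random seed and the earlier answers. In particular, the algorithm may choose and reuse indices, and it is not confined to any linear span.

The hard instance has two blocks. Fix integers $T,N\ge1$ and a number $0\le\nu\le\sqrt N/4$. Put $\mu=T$ if $\nu=0$, and $\mu=\lceil12T/\nu^2\rceil$ otherwise.

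The first block is a classical chain. Let $S$ be the $2\mu\times2\mu$ matrix with $S_{j,j+1}=S_{j+1,j}=\frac12$ and zeros elsewhere, so that $\|S\|\le1$. Let $v'=\mu^{-1/2}(e_2-e_4+\dots\pm e_{2\mu})$.

\begin{lemma}\label{lem:chain}
If $\pi$ is a polynomial of degree at most $\mu$ with $\pi(0)=1$, then $\|S\pi(S)v'\|\ge1/(2\mu)$.
\end{lemma}

\begin{proof}
We have $Sv'=e_1/(2\sqrt\mu)$. For the unit vector $t=\mu^{-1/2}(e_1-e_3+\dots\pm e_{2\mu-1})$, the vector $St$ is a multiple of $e_{2\mu}$. Hence $\langle t,S^je_1\rangle=\langle St,S^{j-1}e_1\rangle=0$ for $1\le j\le\mu$. It follows that $\langle t,S\pi(S)v'\rangle=1/(2\mu)$.
\end{proof}

The second block records the order in which components are applied. Let $\mathcal W$ have an orthonormal basis $(e_\omega)$ indexed by the words $\omega$ of length $|\omega|\le T$ over $\{1,\dots,N\}$. Define $\ell_ie_\omega=e_{i\omega}$ if $|\omega|<T$, and $\ell_ie_\omega=0$ otherwise. These truncated creation operators have orthogonal ranges, so $\|\sum_ic_i\ell_i\|\le(\sum_ic_i^2)^{1/2}$. Put
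\[
\bar\ell=\frac1N\sum_i\ell_i,\qquad F_i=I+\nu(\ell_i+\bar\ell^{\top}),\qquad F=\frac1N\sum_iF_i .
\]
Then $F$ is symmetric, $\|F-I\|\le2\nu/\sqrt N\le\frac12$, and $\|F_i-F\|\le\nu$.

On $\mathcal H=\R^{2\mu}\oplus\mathcal W$, let $A_i=S\oplus F_i$, $A=S\oplus F$ and $v=(v',e_\emptyset)$. Then
\begin{equation}\label{props}
A=A^\top,\quad\|A\|\le\tfrac32,\quad\|v\|=\sqrt2,\quad\|(A_i-A)u\|\le\nu\min\{\|u\|,2\|Au\|\}.
\end{equation}
For indices $i_1,\dots,i_T$, define $\mathcal K_0=\{0\}$ and $\mathcal K_t=\mathcal K_{t-1}+A_{i_t}(\mathcal K_{t-1}+\R v)$.

A vector in $v+\mathcal K_T$ can carry a polynomial of degree $T$ in the first block. The next lemma shows that if its second block is small, then only the first $\mu$ degrees matter.

\begin{lemma}[Loss of Degree]\label{lem:degree}
For every index sequence and every $u\in v+\mathcal K_T$, we have $\|Au\|\ge1/(5\mu)$.
\end{lemma}

\begin{proof}
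Let $\Omega$ be the set of subsequences of the word $i_T\cdots i_1$. It contains at most $\binom Tj$ words of length $j$. Write $A_\omega$ and $F_\omega$ for the products along a word $\omega$. Then $u=\sum_{\omega\in\Omega}c_\omega A_\omega v$ with $c_\emptyset=1$. Thus $u=(\pi(S)v',\phi)$, where
\[
\pi(\zeta)=\sum_{\omega\in\Omega}c_\omega\zeta^{|\omega|},\qquad\phi=\sum_{\omega\in\Omega}c_\omega F_\omega e_\emptyset .
\]
If $\nu=0$, then $\deg\pi\le T=\mu$ and Lemma~\ref{lem:chain} applies. Assume from now on that $\nu>0$.

For $|\omega|<T$ we have
\begin{equation}\label{action}
F_ie_\omega=e_\omega+\nu e_{i\omega}+\frac\nu Ne_{\omega^-},
\end{equation}
where $\omega^-$ is $\omega$ without its first letter. The last term is absent if $\omega=\emptyset$. By induction, $F_\omega e_\emptyset$ is supported on subsequences of $\omega$. Hence $\phi$ is supported on $\Omega$.

Define polynomials by $\psi_{-1}=0$, $\psi_0=1$ and $\psi_{j+1}=(\zeta-1)\psi_j-(\nu^2/N)\psi_{j-1}$. Let $\Phi$ be the linear map from $\mathcal W$ to polynomials with $\Phi e_\omega=\nu^{-|\omega|}\psi_{|\omega|}$. By \eqref{action}, $\Phi F_ie_\omega=\zeta\,\Phi e_\omega$ for every $i$ and all $|\omega|<T$. Therefore $\Phi F_\omega e_\emptyset=\zeta^{|\omega|}$ for $|\omega|\le T$, and so $\Phi\phi=\pi$.

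For complex $\zeta$ with $|\zeta|=2$, the recursion gives $|\psi_j(\zeta)|\le4^j$. By the Cauchy--Schwarz inequality over $\Omega$,
\[
|\pi(\zeta)|^2\le\|\phi\|^2\sum_{j=0}^T\binom Tj\Big(\frac{16}{\nu^2}\Big)^j\le\|\phi\|^2e^{16T/\nu^2}.
\]
Cauchy's estimate now bounds the $j$th coefficient of $\pi$ by $\|\phi\|e^{8T/\nu^2}2^{-j}$ in absolute value. Since $12\ln2>8$, these bounds sum to at most $\|\phi\|$ over $j>\mu$.

Let $\tilde\pi$ be the truncation of $\pi$ to degree $\mu$. Using Lemma~\ref{lem:chain}, $\|S\|\le1$ and $\|\phi\|\le2\|F\phi\|$, we conclude that
\[
\frac1{2\mu}\le\|S\tilde\pi(S)v'\|\le\|S\pi(S)v'\|+2\|F\phi\|\le\sqrt5\,\|Au\| .\qedhere
\]
\end{proof}

To handle queries outside $\mathcal K_t$, we take many copies of $\mathcal H$ and rotate them. Let $h=\dim\mathcal H$, let $d\ge2(T+1)h$, and let $n=hd$. Identify $\R^n$ with $\mathcal H\otimes\R^d$, and fix a unit vector $\xi\in\R^d$.

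\begin{lemma}[Arbitrary Queries]\label{lem:lift}
Let $U$ be a Haar-distributed orthogonal $n\times n$ matrix. Suppose that a randomized algorithm makes $T$ adaptive queries $(i,x)$, receives $U^\top(A_i\otimes I)(Ux-v\otimes\xi)$ for each, and outputs $\hat x$. Then
\[
\E\|(A\otimes I)(U\hat x-v\otimes\xi)\|^2\ge\frac1{50\mu^2}.
\]
\end{lemma}

\begin{proof}
Condition on the seed. Let $(i_t,x_t)$ be the queries, and put $x_{T+1}=\hat x$. We reveal $U$ on a growing subspace $X$, starting from $X=\{0\}$. At every moment, given all that has been revealed, $U$ acts as a uniformly random isometry from $X^\perp$ onto $(UX)^\perp$. By invariance of Haar measure, this property persists when we reveal $Ux$ or $U^\top x$ for a vector $x$ determined by the revealed data, and enlarge $X$ accordingly.

At time $t$, choose a unit vector $x'\perp X$, determined by the revealed data, with $x_t\in X+\R x'$. Reveal $Ux'$, which is uniform on the unit sphere of $(UX)^\perp$. Draw independently a chi variable $\chi$ with $\dim X^\perp$ degrees of freedom and a standard Gaussian vector $g'$ in $UX$. Then $g_t=\chi Ux'+g'$ is standard Gaussian in $\R^n$ given the past, and almost surely
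\[
U(X+\R x')=UX+\R g_t .
\]
Add $x'$ to $X$. If $t\le T$, the vector $(A_{i_t}\otimes I)(Ux_t-v\otimes\xi)$ is now determined. Reveal its image under $U^\top$, which is the answer to the query, and add that answer to $X$. Throughout, $\dim X\le2T+1<n$.

The vectors $g_1,\dots,g_{T+1}$ are thus independent standard Gaussians. View them as $h\times d$ matrices, and let $E\subset\R^d$ be the span of all their rows. Each $g_t$ lies in $\mathcal H\otimes E$, and this space is invariant under every $A_i\otimes I$. By induction, after the $t$th answer we have
\[
UX\subset\mathcal K_t\otimes\xi+\mathcal H\otimes E .
\]
It follows that $v\otimes\xi-U\hat x\in u\otimes\xi+\mathcal H\otimes E$ for some $u\in v+\mathcal K_T$.

Let $\Pi$ be the orthogonal projection onto $E^\perp$. Applying $I\otimes\Pi$ and Lemma~\ref{lem:degree} gives
\[
\|(A\otimes I)(U\hat x-v\otimes\xi)\|\ge\|Au\|\,\|\Pi\xi\|\ge\|\Pi\xi\|/(5\mu).
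\]
The law of $E$ is rotation invariant and $\dim E\le d/2$. Hence $\E\|\Pi\xi\|^2\ge\frac12$.
\end{proof}

\begin{theorem}[Lower Bound]\label{thm:lower}
Let $R,D>0$ and $\Delta,\kappa\ge0$. Let $K\ge1$ and $N\ge\max\{1,\kappa\}$ be integers, and put $b=\min\{\kappa,K\}$. There is a dimension $n$ with the following property. For every algorithm with budget $K$ on $\R^n\times\R^n$, there are affine maps $G_1,\dots,G_N$ satisfying \textup{(A1)--(A3)} for which
\[
\E\|G(\hat z)\|^2\ge10^{-8}\,\frac{\Lambda(b)^2D^2}{K^2}.
\]
Moreover, $G$ is the saddle operator of a bilinear game. Each $G_i-G$ is $\Delta$-Lipschitz, and $\|G_i(z)-G(z)\|^2\le\kappa\|G(z)\|^2$ for all $i$ and $z$.
\end{theorem}

\begin{proof}
Take $T=2K$. For $\rho>0$, put $\mathbf A_i=\rho\,U^\top(A_i\otimes I)U$ and $x^*=\frac D2U^\top(v\otimes\xi)$. Let $\mathbf A$ be the mean of the $\mathbf A_i$, and define
\[
G_i(x,y)=\big(\mathbf A_i(y-x^*),\,-\mathbf A_i(x-x^*)\big).
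\]
Since $\mathbf A$ is symmetric, $G$ is the saddle operator of $f(x,y)=\langle x-x^*,\mathbf A(y-x^*)\rangle$. Its zero $(x^*,x^*)$ has norm $D$. By \eqref{props}, all the stated properties of the instance hold provided that
\[
\rho\le\tfrac23R,\qquad\rho\nu\le\Delta,\qquad4\nu^2\le\kappa .
\]
After rescaling, one evaluation of $G_i$ is simulated by two queries of the kind in Lemma~\ref{lem:lift}. Also $\|G(x,y)\|\ge\|\mathbf A(x-x^*)\|$. Hence, on average over $U$, and therefore for some fixed $U$,
\[
\E\|G(\hat z)\|^2\ge\frac{\rho^2D^2}{200\mu^2}.
\]

The choice $\nu=0$, $\rho=\frac23R$ gives $\rho/\mu=R/(3K)$. If $b,\Delta>0$, we may instead choose $\nu=\sqrt b/4\le\sqrt N/4$ and $\rho=\frac23\min\{R,\Delta/\sqrt b\}$. Then $\mu=\lceil384K/b\rceil\le385K/b$, so $\rho/\mu\ge\min\{bR,\sqrt b\,\Delta\}/(578K)$. The better of the available choices has $\rho/\mu\ge\Lambda(b)/(581K)$. Finally, $200\cdot581^2<10^8$.
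\end{proof}

In the parameters of \cite{ACS}, the two bounds combine as follows.

\begin{corollary}[Minimax Rate]
Let $1\le\CG\le N$. Consider the monotone averages $G=\frac1N\sum_iG_i$, in any dimension, that have a zero within distance $D$ of $\zin$, satisfy $\frac1N\sum_i\|G_i\|^2\le\CG\|G\|^2$, and have $R_i$-Lipschitz components with $\frac1N\sum_iR_i^2\le\bar R^2$. For every $K\ge1$, up to absolute constants,
\[
\inf_{\text{\rm algorithms with budget }K}\ \sup_{(G_i)}\ \E\|G(\hat z)\|^2\ \asymp\ \frac{\min\{\CG,K\}\,\bar R^2D^2}{K^2}.
\]
\end{corollary}

\begin{proof}
Let $\kappa=\CG-1$. Apply Theorem~\ref{thm:budget} with $R=\Delta=\bar R$. Apply Theorem~\ref{thm:lower} with $R=\Delta=\bar R/2$, so that each $G_i$ is $\bar R$-Lipschitz. In both cases $\Lambda(b)^2\asymp(1+b)\bar R^2\asymp\min\{\CG,K\}\bar R^2$.
\end{proof}

\subsection{Discussion}

The paper \cite{ACS} takes the number of components equal to $n+m$. Theorem~\ref{thm:lower} covers this convention: choose $d$ divisible by $N$, and repeat every component $2n/N$ times. The hard instance depends on $K$, so there is no conflict with the little-$o$ rate of Theorem~\ref{thm:anytime}.

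Our upper bounds concern the anchor update \eqref{it3}. We make no claim about the update of \cite{ACS} without variance decay. They apply to the reported points rather than to every inner iterate, and the methods need to know $R$, $\Delta$ and $\kappa$. The absolute constants are large, and we have not tried to optimize them.

\section{Conclusion}

The growth and Lipschitz conditions of \cite{ACS} suffice for an accelerated stochastic moving anchor method, and they determine the optimal squared residual $\Lambda(\min\{\kappa,K\})^2D^2/K^2$ up to absolute constants. Two questions remain. The components in our lower bound need not be monotone, so a better dependence on $\kappa$ may be possible when every component is monotone. It would also be useful to have a single-loop method with the same dependence on $\kappa$ at every iterate.

\end{document}
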